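# Sharp limits for FOBI tests of subspace dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nordhausen, Oja and Tyler test whether a $p$-variate independent component model has $r$ Gaussian components by using the $r$ eigenvalues of the FOBI matrix that are closest to $p+2$. We determine how far this test can be improved when the signals may be weak. We assume bounded tenth moments and let first the sample size and then $p$ tend to infinity. If $r=o(p)$, the smallest uniformly valid critical value for the standardized statistic tends to $3-2\sqrt2$, whereas the chi-square critical value is $O(r/p)$. For fixed $r$ and alternatives without skewness, the recalibrated test has detection threshold $2+(\sqrt2-1)\sqrt r$. No regular test built from finitely many asymptotically linear scatter matrices has a threshold below $1$, and a different use of the FOBI eigenvalues attains $1$. Finally, for fixed $p$ and at most pairwise ties among the kurtoses, we find the exact worst-case limiting level of the two calibrations that rely on independent signals. With $p=15$ and three signals, it exceeds $0.99$ at nominal level $0.05$.

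## 1 Introduction

In independent component analysis the non-Gaussian components are regarded as signal and the Gaussian ones as noise. The number of signals decides how far the data can be reduced. It also decides whether the mixing matrix is identifiable, since this fails as soon as two components are Gaussian.

Fourth order blind identification (FOBI; Cardoso, 1989) yields a matrix whose eigenvalues are $p+2$ plus the excess kurtoses of the components. To test for $k$ signals, Nordhausen, Oja and Tyler (2016) and Nordhausen et al. (2017) use the average $T_k$ of the $r=p-k$ smallest squared deviations of the sample eigenvalues from $p+2$. They obtain its limiting law at a fixed distribution, propose bootstrap calibrations, and suggest extensions to other scatter matrices. We consider three questions raised by this work.

(i) *Which critical value is valid whatever the strength of the signals?* For $r=o(p)$ we find its exact leading term (Theorem 1). The worst case is attained by signals with a common kurtosis of one particular size.

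(ii) *What can be gained with another statistic or other scatter matrices?* For fixed $r$ and alternatives without skewness, we find the detection threshold of $T_k$ and the best threshold among all regular scatter-based tests (Theorems 2–4). In terms of sample size they differ by a factor of at least $3+2\sqrt2$.

(iii) *Is it safe to use the independence of the signals in the calibration?* It is not. Two signals with equal kurtosis can halve the critical value, and for pairwise ties this is the worst that can happen (Theorem 5).

In (i) and (ii), tenth moments are bounded and $n\to\infty$ before $p\to\infty$. In (iii), the distribution is fixed.

The FOBI test is a rank test for an indefinite symmetric matrix. Donald, Fortuna and Pipiras (2007) give pointwise theory for such tests. Chen and Fang (2019) show that rank tests can be invalid at matrices of lower rank, and Paindaveine, Remy and Verdebout (2020) study weak signals in principal component analysis. For positive semidefinite matrices in isotropic noise, Concordet (2026) proves that the strong-signal law is least favourable. His interlacing argument does not carry over to the indefinite case, for which we know of no earlier determination of the least favourable critical value.

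We use the deformed semicircle law of Pastur (1972) and its analysis by Biane (1997). The equation that locates the noise eigenvalues is the outlier equation of Capitaine et al. (2011). The new step in Theorem 1 is to optimize over all signal spectra. The second moment argument in Theorem 3 follows Montanari, Reichman and Zeitouni (2017) and Perry et al. (2018). That FOBI cannot separate sources of equal kurtosis is well known; see Miettinen et al. (2015). Theorem 5 determines the effect of this on the tests.

Section 2 contains preliminaries. Section 3 treats weak signals and Section 4 tied signals. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\chi^2_{d,\alpha}$ for the upper $\alpha$-quantile of $\chi^2_d$. The letter $G$ always denotes a symmetric matrix of order at most $p$ with independent entries $G_{ij}\sim N(0,1/p)$, $i<j$, and $G_{ii}\sim N(0,2/p)$. For a finite measure $\mu$, put $g_\mu(u)=\int(u-y)^{-1}d\mu(y)$.

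## 2 The FOBI matrix

Let $x_1,\dots,x_n$ be a random sample from the distribution of $x=Az+b$. Here $A$ is non-singular, and $z$ has $p$ independent components with mean zero and variance one. Write
$$\gamma_i=\mathbb Ez_i^3,\qquad \beta_i=\mathbb Ez_i^4,\qquad \kappa_i=\beta_i-3,\qquad \sigma_1=2p+8+\sum_i\kappa_i .$$
Fix $K>945$, where $945$ is the tenth moment of $N(0,1)$. Let $\mathcal P$ be the class of such distributions with $\mathbb Ez_i^{10}\le K$ for all $i$.

With the sample covariance matrix $\widehat S_1$ and $\tilde x_j=\widehat S_1^{-1/2}(x_j-\bar x)$, the FOBI matrix and an estimate of $\sigma_1$ are
$$\widehat R=\frac1n\sum_j\|\tilde x_j\|^2\tilde x_j\tilde x_j',\qquad \hat\sigma_{1b}=\operatorname{tr}\widehat R-p^2+8 .$$
We use the standardized quantities
$$Y=\sqrt{\frac n{p\hat\sigma_{1b}}}\,\bigl(\widehat R-(p+2)I_p\bigr),\qquad h_i=\sqrt{\frac n{p\sigma_1}}\,\kappa_i .$$

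**Lemma 1.** *Fix $p$ and let the distribution vary with $n$ in $\mathcal P$. Along a subsequence the marginal laws of $z$ converge, $\sigma_1\to\sigma$, and each $h_i$ has a limit in $[-\infty,\infty]$, again denoted by $h_i$. Let $\mathcal I$ index the $m$ finite limits. Then $p-m$ eigenvalues of $Y$ diverge, and the others converge jointly in distribution to those of*
$$M=\operatorname{diag}(h_i:i\in\mathcal I)+G+E .$$
*Here $(G,E)$ is centred Gaussian, and the following hold with $C=C(K)$.*

*(a) $\mathbb E E_{ij}^2\le C/(mp)$.*

*(b) If the components in $J\subset\mathcal I$ have normal limit laws, the block $G_{\mathcal I\setminus J,J}$ is independent of $M_{\mathcal I\setminus J,\mathcal I\setminus J}$.*

*(c) If all third moments vanish, then $\mathbb E\|E\|\le C/\sqrt p$.*

*(d) If all limit laws in $\mathcal I$ are normal, then $G+E$ is distributed as $G+2\xi(\sigma p)^{-1/2}I_m$, with an independent $\xi\sim N(0,1)$.*

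For a measure $\mu$ of mass at most one, let $\nu=\nu[\mu]$ be the measure of the same mass determined by
$$g_\nu(u)=g_\mu\bigl(u-g_\nu(u)\bigr),\qquad \operatorname{Im}u>0. \tag{1}$$
Put $\mu_p=p^{-1}\sum_{i\in\mathcal I}\delta_{h_i}$. We need three known facts.

**(A)** If $\mu_p\to\mu$ vaguely, the eigenvalue counting measure of $\operatorname{diag}(h_i)+G$, divided by $p$, converges vaguely in probability to $\nu[\mu]$ (Pastur, 1972).

**(B)** Suppose that an open interval $J$ misses $\operatorname{supp}\mu$ and that $\int(w-y)^{-2}d\mu(y)<1$ on $J$. Then, for $w\in J$, the point $u=w+g_\mu(w)$ lies outside $\operatorname{supp}\nu[\mu]$, and $g_{\nu[\mu]}(u)=g_\mu(w)$ (Biane, 1997).

**(C)** If the $h_i$ are uniformly bounded, the largest distance from an eigenvalue of $\operatorname{diag}(h_i)+G$ to $\operatorname{supp}\nu[\mu_p]$ tends to zero in probability. This is a special case of the strong asymptotic freeness theorem of Fan, Sun and Wang (2021).

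Facts (A) and (C) are usually stated for $m=p$. The general case follows by rescaling, or from $\|G\|\to_P0$ if $m=o(p)$. Mass may escape to infinity in (A) because, by the Schur complement formula, deleting the rows and columns with $|h_i|>L$ changes the Stieltjes transform at a fixed non-real point by $O_P(1/L)$. Lemma 1(a) gives $\|E\|_F=O_P(1)$, so by the Hoffman–Wielandt inequality (A) also holds for $M$.

## 3 Testing for subspace dimension with weak signals

### 3.1 The hypotheses and the test statistic

Let $r=p-k\ge1$. Within $\mathcal P$, consider
$$\begin{aligned}\mathcal H_0&:\ \text{at most $k$ components are non-Gaussian},\\ \mathcal H_1(\delta)&:\ \text{all $\gamma_i=0$, and $|h_i|\ge\delta$ for at least $k+1$ components}.\end{aligned}$$
For a sequence of tests $\phi_n$ in dimension $p$, define
$$\operatorname{Size}_p=\limsup_{n\to\infty}\sup_{\mathcal H_0}\mathbb E\phi_n,\qquad \operatorname{Pow}_p(\delta)=\liminf_{n\to\infty}\inf_{\mathcal H_1(\delta)}\mathbb E\phi_n .$$

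If $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $Y$, in increasing order of absolute value, the standardized FOBI statistic is
$$Q=\frac{nT_k}{p\hat\sigma_{1b}}=\frac1r\sum_{i=1}^r\lambda_i^2 .$$
Nordhausen, Oja and Tyler also write $T_k$ as a minimum over compressions of $\widehat R-(p+2)I_p$. That expression can be smaller when the matrix is indefinite. We use their eigenvalue expression throughout.

At a fixed null distribution with $k$ non-zero kurtoses, they show that
$$nrT_k\to_d C(\sigma_1):=2\sigma_1\chi^2_{d-1}+(2\sigma_1+4r)\chi^2_1,\qquad d=r(r+1)/2, \tag{2}$$
with independent summands. The resulting critical value for $Q$ is $O(r/p)$.

### 3.2 Uniformly valid critical values

Weak signals push the noise eigenvalues away from zero. If they are too weak, however, their own sample eigenvalues come close to zero and replace the noise eigenvalues in $Q$. The next two lemmas quantify these effects.

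**Lemma 2.** *For each $p$, let $M$ be as in Lemma 1, with $\mu_p\to\mu$ vaguely and $\nu=\nu[\mu]$. Suppose that $s$ components, $1\le s=o(p)$, have normal limit laws and $h_i=h_0$. If $u_0\notin\operatorname{supp}\nu$ and $u_0-g_\nu(u_0)=h_0$, then the average of the $s$ smallest eigenvalues of $(M-u_0I)^2$ tends to zero in probability.*

**Lemma 3.** *Let $\mu$ have mass at most one, let $\nu=\nu[\mu]$, and let $t>\sqrt2-1$. Either $\nu((-t,t))>0$, or $g_\nu(u_0)=u_0$ for some $u_0\in(-t,t)$.*

**Theorem 1.** *Let $p\to\infty$ with $r=o(p)$. For the test that rejects when $Q>c$,*
$$\operatorname{Size}_p\to\begin{cases}1,&c<3-2\sqrt2,\\0,&c>3-2\sqrt2.\end{cases}$$
*Hence, for every $\alpha\in(0,1)$, the infimum of the critical values with $\operatorname{Size}_p\le\alpha$ tends to $3-2\sqrt2$. The lower bound is attained by $k$ symmetric signals with $h_1=\dots=h_k\to1+\sqrt2$.*

The critical value for $nrT_k$ must therefore be about $(3-2\sqrt2)\hat\sigma_{1b}rp$. This exceeds the one from (2) by a factor of order $p/r$. The upper bound allows skewed signals and kurtoses of both signs. The cost in power is as follows.

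**Theorem 2.** *Fix $r$ and $\alpha\in(0,1)$, and put $\delta_r=2+(\sqrt2-1)\sqrt r$. Consider tests that reject when $Q>c_p$.*

*(i) If $\operatorname{Size}_p\le\alpha$ for all large $p$, then $\operatorname{Pow}_p(\delta)\to0$ for every $0<\delta<\delta_r$.*

*(ii) If $c_p\to3-2\sqrt2$, then $\operatorname{Pow}_p(\delta)\to1$ for every $\delta>\delta_r$.*

### 3.3 A lower bound and a test that attains it

**Definition 1.** Consider finitely many scatter matrices $\widehat S^{(j)}$ such that, under $N_p(0,I_p)$,
$$\Delta_n^{(j)}:=\sqrt n\,(\widehat S^{(j)}-c_jI_p)=\frac1{\sqrt n}\sum_{i=1}^n\bigl\{A_j(\|x_i\|)x_ix_i'+B_j(\|x_i\|)I_p\bigr\}+o_P(1),$$
with scalar functions $A_j,B_j$ and centred, square integrable summands. Let $\Delta$ be the Gaussian limit of $\Delta_n=(\Delta_n^{(j)})_j$. A sequence $\phi_n$ is a *regular scatter-based test* if, under $N_p(0,I_p)$, we have $(\phi_n,\Delta_n)\to_d(\phi(\Delta),\Delta)$ for some such list and some measurable $\phi$.

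This is the usual form of the influence function of a scatter matrix. The definition covers every almost surely continuous function of $\Delta_n$ and of consistently estimated constants. The list and the function $\phi$ may depend on $p$.

**Theorem 3.** *Fix $r$ and $\alpha,\delta\in(0,1)$. Regular scatter-based tests with $\operatorname{Size}_p\le\alpha$ satisfy*
$$\limsup_{p\to\infty}\operatorname{Pow}_p(\delta)\le1-(1-\alpha)^2(1-\delta^2)^{r^2/2}<1 .$$

Lemma 2 suggests how to reach this threshold: the noise eigenvalues should be sought near a fixed point of $g_\nu$. For $\varepsilon>0$, let
$$\hat g(u)=\frac1p\sum_{i=1}^p\frac{u-\lambda_i}{\max\{(u-\lambda_i)^2,\varepsilon^2\}} .$$

**Fixed point test.** *Reject $\mathcal H_0$ if there is a real $u$ such that $\hat g(u)=u$ and fewer than $r$ eigenvalues of $Y$ lie in $(u-\varepsilon,u+\varepsilon)$.*

The rejection region is semialgebraic, so its boundary has measure zero. The test is therefore regular and scatter-based.

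**Theorem 4.** *Fix $r$. For every $\varepsilon>0$, the fixed point test has $\operatorname{Size}_p\to0$. For every $\delta>1$ there is an $\varepsilon_0>0$ such that $\operatorname{Pow}_p(\delta)\to1$ whenever $0<\varepsilon\le\varepsilon_0$.*

The best threshold for this class of tests is thus $1$, and it is reached without replacing the FOBI matrix. Since $h_i$ is proportional to $\sqrt n$, the threshold of $T_k$ corresponds to a sample that is $\delta_r^2$ times as large. This factor is about $5.83$ for $r=1$, and about $6.69$ for the identifiability hypothesis $r=2$.

## 4 Testing for subspace dimension with tied signals

### 4.1 Asymptotic and bootstrap tests for dimension

Let $\widehat U$ contain the eigenvectors of $\widehat R$, and let $\hat z_j=\widehat U'\tilde x_j$ be the estimated sources. Two of the calibrations of Nordhausen, Oja and Tyler use the independence of the signals. The asymptotic test *Asy1* replaces $\sigma_1$ in (2) by
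$$\hat\sigma_{1a}=\frac1n\sum_{j=1}^n\sum_{i=1}^p(\hat z_j)_i^4-p+8 .$$
The bootstrap test *FOBI-I* resamples the $k$ estimated signals independently of one another and appends Gaussian noise. We take its critical value to be the exact bootstrap quantile.

The limit (2) does not require distinct kurtoses, but these two calibrations do.

**Theorem 5.** *Fix $2\le k<p$, $\ell\ge2$ and $\alpha\in(0,1)$. Consider fixed independent component distributions with finite tenth moments and exactly $k$ non-Gaussian components. Suppose that their excess kurtoses are non-zero and that no value occurs more than $\ell$ times. For both Asy1 and FOBI-I at nominal level $\alpha$,*
$$\limsup_{n\to\infty}\mathbb P(\text{reject})\le\mathbb P\bigl(\chi^2_d>\chi^2_{d,\alpha}/\ell\bigr).$$
*For $\ell=2$, the right side is also the supremum of $\liminf_n\mathbb P(\text{reject})$ over these distributions. It is approached with a single pair of identically distributed signals.*

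### 4.2 An example

For $\beta>3$, let $z_1$ and $z_2$ be independent and symmetric, with squares taking the two values
$$\beta\pm\sqrt{\beta^2-\beta}. \tag{3}$$
Choose the probabilities so that the variances are one. Then $z_i^4-2\beta z_i^2+\beta=0$, so that $\mathbb Ez_i^4=\beta$ and the sample kurtosis has no first-order fluctuation. For large $\beta$, FOBI returns approximately $(z_1\pm z_2)/\sqrt2$, whose excess kurtoses are half the true ones. These distributions approach the bound in Theorem 5 as $\beta\to\infty$.

With $k=3$ and $\alpha=0.05$, the bound for $\ell=2$ is $0.39$ when $p=6$ and exceeds $0.99$ when $p=15$.

A milder tie occurs in the FOBI simulations of Nordhausen, Oja and Tyler, because the standardized exponential and $\chi^2_2$ laws coincide. In their model M1 with $p=15$ and $n=10000$, they report levels $0.073$ and $0.077$ for the two tests above. The two calibrations that do not use independent signals give $0.045$ and $0.051$. The difference has the sign predicted by (8) below.

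## 5 Final remarks

Theorem 1 concerns $r=o(p)$. The least favourable critical value when $r/p$ has a positive limit is not determined here. The limits in Section 3 are iterated, and we give no explicit rate at which $p$ may grow with $n$. Theorem 3 applies to scatter-based tests and does not restrict tests that use the whole fourth cumulant tensor. In Theorem 5, sharpness is claimed only for $\ell=2$. The failure described there is avoided by using $\hat\sigma_{1b}$.

## 6 Appendix

### 6.1 Proofs for Section 2

**Proof of Lemma 1.** By affine invariance, take $A=I_p$ and $b=0$. The moment bound gives the required subsequence, convergence of the moments up to order eight, and $\hat\sigma_{1b}\to_P\sigma$.

The matrix $\widehat R$ is a smooth function of sample moments of order at most four. Let $D=\operatorname{diag}(p+2+\kappa_i)$. By Lyapunov's theorem and the delta method, $\sqrt n(\widehat R-D)\to_dN$, where $N$ is centred Gaussian with the covariances, under the limit law, of
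$$\psi(z)=\|z\|^2zz'-D-\mathbb E_{\tilde z}[(\tilde z'W\tilde z)\tilde z\tilde z']-\tfrac12(WD+DW)-z\gamma'-\gamma z'-2\operatorname{diag}(\gamma_iz_i).$$
Here $W=zz'-I_p$, and $\tilde z$ is an independent copy of $z$. Define the centred variables
$$e_i=z_i^2-1,\qquad f_i=z_i^3-\beta_iz_i-\gamma_i,\qquad a_i=z_i^4-2\beta_iz_i^2+\beta_i-4\gamma_iz_i .$$
For $i\ne j$ with $\kappa_i=\kappa_j$, expansion gives
$$\psi_{ii}=a_i+e_i\sum_{l\ne i}e_l,\qquad \psi_{ij}=f_iz_j+z_if_j+\kappa_iz_iz_j+z_iz_j\sum_{l\ne i,j}e_l . \tag{4}$$

By the Schur complement formula, the resolvent of $Y$ at a non-real point converges in distribution to that of
$$M=\operatorname{diag}(h_i:i\in\mathcal I)+N_{\mathcal I\mathcal I}/\sqrt{\sigma p},$$
bordered by zeros. This proves the assertion about the eigenvalues.

On $\mathcal I$ the limiting $\beta_i$ equal $3$, so $\sigma=8+\sum_l(\beta_l-1)\ge2m$. Products in (4) that involve different sets of components are uncorrelated. Hence, for distinct $i,j,l\in\mathcal I$,
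$$\operatorname{Var}\psi_{ij}=\sigma-12+\mathbb Ef_i^2+\mathbb Ef_j^2,\qquad \operatorname{Var}\psi_{ii}=2\sigma-20+\mathbb Ea_i^2,$$
$$\operatorname{Cov}(\psi_{ii},\psi_{jj})=4,\qquad \operatorname{Cov}(\psi_{ij},\psi_{il})=\gamma_j\gamma_l,\qquad \operatorname{Cov}(\psi_{ii},\psi_{ij})=\gamma_j\mathbb Ef_ie_i+\gamma_i\mathbb Ef_je_j .$$
All other covariances vanish. For normal laws, $\mathbb Ef_i^2=6$ and $\mathbb Ea_i^2=24$, which gives (d).

Let $\Gamma$ be the covariance matrix of the coordinates $N_{ij}$, $i<j$, and $N_{ii}/\sqrt2$ on $\mathcal I$. Represent these coordinates as $\Gamma^{1/2}\zeta$ with $\zeta$ standard normal. Let $G$ have the coordinates $\zeta/\sqrt p$, and put $E=N_{\mathcal I\mathcal I}/\sqrt{\sigma p}-G$. Each row of $\Gamma-\sigma I$ has $O(m)$ non-zero entries, all bounded in terms of $K$. Since
$$(\Gamma^{1/2}-\sigma^{1/2}I)^2\preceq(\Gamma-\sigma I)^2/\sigma,$$
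we obtain $\mathbb EE_{ij}^2=O(m/(\sigma^2p))=O(1/(mp))$. This is (a).

In (b), changing the signs of all $z_j$, $j\in J$, preserves the limit law. It changes the sign of $\psi_{\mathcal I\setminus J,J}$ and leaves the two diagonal blocks unchanged. Thus $\Gamma$ and $\Gamma^{1/2}$ are block diagonal with respect to this division, and (b) follows.

In (c), the entries of $E$ above the diagonal are independent Gaussian variables with variances $O(1/(mp))$. The off-diagonal part therefore has expected norm $O(p^{-1/2})$. The diagonal part satisfies the same bound by (a). ∎

### 6.2 Proofs for Section 3

**Proof of Lemma 2.** Partition $M$ so that the $s$ components form the second block, and write $B=G_{12}$. By interlacing, the spectral measure of $M_{11}$, normalized by $p$, also converges to $\nu$. By Lemma 1(b), $B$ is independent of $M_{11}$.

Choose a continuous function $f$ that equals $1/(u_0-y)$ outside a bounded $\nu$-null neighbourhood of $u_0$. Put $F=f(M_{11})$ and $V=\binom{FB}{I_s}$. Then
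$$(M-u_0I)V=\begin{pmatrix}\{I+(M_{11}-u_0I)F\}B+E_{12}\\ B'FB+(h_0-u_0)I+E_{21}FB+G_{22}+E_{22}\end{pmatrix}.$$

The function $1+(y-u_0)f(y)$ has compact support and vanishes $\nu$-almost everywhere. Given $M_{11}$, the first term of the upper block therefore has expected squared Frobenius norm
$$\frac sp\operatorname{tr}\{I+(M_{11}-u_0I)F\}^2=o_P(s).$$

For the lower block, $p^{-1}\operatorname{tr}F\to_Pg_\nu(u_0)=u_0-h_0$, and
$$\mathbb E\bigl(\|B'FB-p^{-1}(\operatorname{tr}F)I\|_F^2\mid M_{11}\bigr)=\frac{s(s+1)}{p^2}\operatorname{tr}F^2=O(s^2/p).$$
Also $\|G_{22}\|_F^2=O_P(s^2/p)$, $\|B\|=O_P(1)$, and $\|E_{12}\|_F^2+\|E_{22}\|_F^2=O_P(s/p)$.

Altogether, $\|(M-u_0I)V\|_F^2=o_P(s)$. As $V'V\succeq I_s$, the same holds with $V$ replaced by the column orthonormal matrix $V(V'V)^{-1/2}$. The Poincaré separation theorem, applied to $(M-u_0I)^2$, completes the proof. ∎

**Proof of Lemma 3.** Suppose that $\nu((-t,t))=0$. Then $g=g_\nu$ is real, analytic and non-increasing on $(-t,t)$. For $\operatorname{Im}u>0$, put $w=u-g(u)$. Since $\mu$ has mass at most one, (1) and the Cauchy–Schwarz inequality give
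$$-\operatorname{Im}g(u)=\operatorname{Im}w\int\frac{d\mu(y)}{|w-y|^2}\ \ge\ \bigl(\operatorname{Im}u-\operatorname{Im}g(u)\bigr)|g(u)|^2 .$$
Divide by $\operatorname{Im}u$ and let it tend to zero. This yields
$$-g'\ge(1-g')g^2\qquad\text{on }(-t,t). \tag{5}$$

Suppose that $g$ has no fixed point in this interval. After reflecting $\mu$ if necessary, $g(u)<u$ throughout. By monotonicity, $v=-g\ge t$.

Now (5) reads $v'(1-v^2)\ge v^2$. Hence $v<1$ and $(v+1/v)'\le-1$. On the other hand, $t\le v<1$ implies $2<v+1/v\le t+1/t$. Since the interval has length $2t$,
$$2t\le t+1/t-2 .$$
This means $t\le\sqrt2-1$, a contradiction. ∎

We make two conventions for the remaining proofs. First, to bound the size from above or the power from below, choose for each $p$ a sequence of distributions that realizes the limit in its definition, and apply Lemma 1. By the portmanteau theorem, it suffices to control the probability for $M$ of a closed set containing the rejection region, or of an open set contained in it. Divergent eigenvalues are placed at $\infty$. Passing to subsequences in $p$, we may assume that $\mu_p\to\mu$ vaguely, and we write $\nu=\nu[\mu]$.

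Second, the examples use the densities
$$\Bigl(1+\frac\kappa{24}H_4(y)\Bigr)\frac{e^{-y^2/2}}{\sqrt{2\pi}},\qquad H_4(y)=y^4-6y^2+3,\quad 0\le\kappa\le4 . \tag{6}$$
They are symmetric and standardized, with excess kurtosis $\kappa$. Taking $\kappa_i=h_i\sqrt{p(2p+8)/n}$ realizes any prescribed limits $h_i\ge0$. For large $n$ the distribution lies in $\mathcal P$, and all the limit laws are normal.

**Proof of Theorem 1.** Let $c>3-2\sqrt2=(\sqrt2-1)^2$, and choose $t$ with $\sqrt2-1<t<\sqrt c$.

If $\nu((-t,t))>0$, then by (A) a positive fraction of $p$ eigenvalues of $M$ lie in $(-t,t)$ with probability tending to one. As $r=o(p)$, this gives $Q\le t^2$.

Otherwise, Lemma 3 supplies a fixed point $u_0\in(-t,t)$. Lemma 2 with $s=r$ and $h_0=0$, together with Minkowski's inequality, gives $Q^{1/2}\le|u_0|+o_P(1)$. In both cases $\mathbb P(Q\ge c)\to0$.

For the lower bound, put $t=\sqrt2-1$. Take $k$ signals from (6) with $h_i=h=1+\sqrt2$, and $r$ Gaussian components. By Lemma 1(d), up to a scalar shift that is $o_P(1)$,
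$$M=\operatorname{diag}(hI_k,0)+G .$$
The measure $\nu$ is the semicircle law on $[h-2,h+2]$, and the smallest eigenvalue of $M_{11}$ tends in probability to $h-2=t$. For $u<h-2$,
$$g_\nu(u)=\tfrac12\Bigl(u-h+\sqrt{(u-h)^2-4}\Bigr). \tag{7}$$
In particular $g_\nu(-t)=-t$, so $g_\nu(u)<u$ on $(-t,t)$.

Fix $u$ in this interval. With probability tending to one, $M_{11}-uI$ is positive definite with bounded inverse. Its Schur complement in $M-uI$ is
$$G_{22}-uI+G_{21}(uI-M_{11})^{-1}G_{12}=(g_\nu(u)-u)I_r+o_P(1)$$
in operator norm. Indeed, $\|G_{22}\|=O_P(\sqrt{r/p})$. Given $M_{11}$, the quadratic term is within $O_P(\sqrt{r/p})$ of its mean, by Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^r$.

Thus $M-uI$ has $k$ positive and $r$ negative eigenvalues with probability tending to one. Applying this at $u=\pm t'$, where $0<t'<t$, shows that $M$ has no eigenvalue in $[-t',t']$. Hence $\mathbb P(Q>c)\to1$ for every $c<t^2$. ∎

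**Proof of Theorem 2.** (i) Theorem 1 gives $\liminf c_p\ge3-2\sqrt2$. Choose $h$ with $\max(\delta,2)<h<\delta_r$. Use (6) to construct $k+1$ components with limit $h$ and $r-1$ components with limit $h_0=(h-\sqrt{h^2-4})/2$. This distribution belongs to $\mathcal H_1(\delta)$ for large $n$.

Formula (7) holds for this $h$ as well, and gives $g_\nu(0)=-h_0$. By Lemma 2, $r-1$ eigenvalues of $M$ tend to zero. By (A), another one tends to $h-2$. Therefore
$$Q\le(h-2)^2/r+o_P(1),$$
and $(h-2)^2/r<3-2\sqrt2$.

(ii) If $m<r$ in Lemma 1, the statistic diverges. Otherwise the $r$th smallest $|h_i|$ is at least $\delta$. Lemma 1(c) gives $\|G+E\|\le2+o_P(1)$, so Weyl's inequality for singular values gives $|\lambda_r|\ge\delta-2-o_P(1)$. Hence
$$Q\ge(\delta-2)^2/r-o_P(1),$$
and $(\delta-2)^2/r>3-2\sqrt2$. ∎

**Proof of Theorem 3.** Fix $h\in(\delta,1)$ and put $\tau=h\sqrt{p(2p+8)}$. For an orthonormal basis $o_1,\dots,o_p$, let the variables $o_l'x$ be independent. Give the first $q$ of them the density (6) with $\kappa=\tau/\sqrt n$, and let the others be standard normal. For large $n$, the choice $q=k$ belongs to $\mathcal H_0$ and the choice $q=p$ to $\mathcal H_1(\delta)$.

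Under $N_p(0,I_p)$, the log likelihood ratio of the sample is
$$n^{-1/2}\sum_i s(x_i)-\tfrac12\mathbb Es^2+o_P(1),\qquad s(x)=\frac\tau{24}\sum_{l\le q}H_4(o_l'x).$$

We first show that other scatter matrices add no information to the FOBI matrix in this family. At the normal law,
$$\psi(x)=(\|x\|^2-p-4)xx'-(\|x\|^2-p-2)I_p .$$
By (4), this is the residual of $\|x\|^2xx'$ after projection onto the polynomials of degree at most three. For a unit vector $o$, write $(o'x)^4=P(x)+\|x\|^2x'\Lambda x$, where $P$ is a homogeneous harmonic quartic. Taking residuals gives
$$H_4(o'x)=P(x)+\operatorname{tr}\{\Lambda\psi(x)\}.$$
On each sphere about the origin, $P$ is orthogonal to all polynomials of lower degree. It is therefore uncorrelated with $\psi$ and with every influence function in Definition 1.

The limiting likelihood ratio is consequently a function of $N$ times a factor of mean one that is independent of $(N,\Delta)$. Moreover, $\mathbb E[\psi(x)H_4(o'x)]=24oo'$, by (4) and orthogonal equivariance. Put $\tilde\phi(N)=\mathbb E(\phi(\Delta)\mid N)$. Le Cam's third lemma now shows that the rejection probability tends to
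$$\mathbb E\,\tilde\phi\Bigl(N+\tau\sum_{l\le q}o_lo_l'\Bigr).$$

By Lemma 1(d), $N$ is distributed as $\sqrt{p(2p+8)}\,G+2\xi I_p$. After shifting by $\tau I_p$, rescaling and averaging over $\xi$, we obtain a test $\phi^*$ such that
$$\operatorname{Pow}_p(\delta)\le\mathbb E\phi^*(G),\qquad \mathbb E\phi^*(G-hUU')\le\alpha$$
for every column orthonormal $p\times r$ matrix $U$.

Let $U$ be uniformly distributed, and let $L$ be the likelihood ratio of $G-hUU'$ with respect to $G$. The Cauchy–Schwarz inequality gives
$$(1-\alpha)^2\le\mathbb EL^2\cdot\mathbb E\bigl(1-\phi^*(G)\bigr).$$
A Gaussian integration gives $\mathbb EL^2=\mathbb E\exp(ph^2\|Z\|_F^2/2)$, where $Z$ is an $r\times r$ corner of a Haar orthogonal matrix. For $p>2r$, the density of $Z$ on $\|Z\|<1$ is proportional to
$$\det(I_r-Z'Z)^{(p-2r-1)/2}\le\exp\{-(p-2r-1)\|Z\|_F^2/2\};$$
see Eaton (1989). Rescale $Z$ by $\sqrt p$ and apply dominated convergence to the integral and to its normalizing constant. This gives $\mathbb EL^2\to(1-h^2)^{-r^2/2}$. Finally let $h\downarrow\delta$. ∎

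**Proof of Theorem 4.** *Size.* Every fixed point of $\hat g$ satisfies $|u|\le1/\varepsilon$, and it follows that the rejection region is closed. Let
$$\mathcal U=\{u:\ \nu((u-\varepsilon,u+\varepsilon))=0,\ g_\nu(u)=u\}.$$
This set is finite, since it is bounded and $g_\nu(u)-u$ is strictly decreasing in each gap of $\nu$. By Lemma 2, each point of $\mathcal U$ is the limit in probability of $r$ eigenvalues of $M$. Along a further subsequence, these convergences and the one in (A) hold almost surely.

Suppose that the test rejects for infinitely many $p$ in this subsequence, at points $u_p$, and let $u$ be a limit point of the $u_p$. Then $\nu((u-\varepsilon,u+\varepsilon))=0$. The kernel defining $\hat g$ is Lipschitz and vanishes at infinity, so also $g_\nu(u)=u$. Thus $u\in\mathcal U$, and $r$ eigenvalues converge to $u$. This contradicts the rejection rule. Hence the rejection probability tends to zero.

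*Power.* At most $r-1$ of the $h_i$ lie in $(-\delta,\delta)$, so $\mu$ has no mass there. Put
$$b=\frac{\delta-1}2,\qquad \theta=1-\frac4{(\delta+1)^2},\qquad \varepsilon_0=\min(1,b\theta/5).$$
On $(-b,b)$, the function $w+g_\mu(w)$ has derivative at least $\theta$. By (B), the point $u_0=g_\mu(0)\in(-1,1)$ is a fixed point of $g_\nu$, at distance at least $5\varepsilon$ from $\operatorname{supp}\nu$. The same argument applies to any measure of mass at most one that vanishes on $(-\delta,\delta)$.

Fix $L>6+9/\varepsilon$, and let $\mu_p^L$ be the restriction of $\mu_p$ to $\delta\le|y|\le L$. Then $|g_{\mu_p^L}(0)-u_0|\le1/L+o(1)$. By (B), (C) and Lemma 1(c), the corresponding principal submatrix of $M$ has no eigenvalue within $3\varepsilon$ of $u_0$, with probability tending to one.

Now add the rows and columns with $|h_i|>L$. If $\|G+E\|\le3$ and $|u-u_0|\le2\varepsilon$, the resulting Schur complement correction at $u$ has norm at most $9/(L-6)<\varepsilon$. The enlarged submatrix therefore has no eigenvalue in $[u_0-2\varepsilon,u_0+2\varepsilon]$. By interlacing, $M$ has at most $r-1$ eigenvalues there.

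Finally, $\hat g(u_0\pm\varepsilon)\to_Pg_\nu(u_0\pm\varepsilon)$. With probability tending to one, $\hat g(u)-u$ thus has strictly opposite signs at $u_0-\varepsilon$ and $u_0+\varepsilon$. This sign change and the eigenvalue count define an open subset of the rejection region. ∎

### 6.3 Proofs for Section 4

**Proof of Theorem 5.** Take $A=I_p$ and $b=0$. Uniformly over unit vectors $o$, the sample fourth moment of $o'\tilde x$ converges in probability to $3+\sum_i\kappa_io_i^4$. Hence
$$\hat\sigma_{1a}=2p+8+\sum_i\kappa_i\sum_j\widehat U_{ij}^4+o_P(1).$$
Since $\widehat R\to_PD$, the matrix $\widehat U$ is asymptotically block diagonal, up to the order of its columns, with one block for each distinct kurtosis. For a signal row or column, the sum of the fourth powers of its entries therefore lies in $[1/\ell-o_P(1),1]$.

Let $c_\alpha(\sigma)$ be the upper $\alpha$-quantile of $C(\sigma)$. Asy1 uses $c_\alpha(\hat\sigma_{1a})$. The FOBI-I resampling law is an independent component model whose tenth moments are $O_P(1)$. Its signal kurtoses are bounded away from zero with probability tending to one, and its parameter $\sigma_1$ equals $\hat\sigma_{1a}+o_P(1)$. Apply Lemma 1(d) conditionally on the data along subsequences, with $\mathcal I$ the set of noise components. This shows that the bootstrap critical value is $c_\alpha(\hat\sigma_{1a})+o_P(1)$. The two tests can thus be treated together.

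For the upper bound, write $\sigma_1=\sigma_-+\sigma_+$, where $\sigma_+$ is the sum of the positive $\kappa_i$. Since $\kappa_i\ge-2$, we have $\sigma_-\ge2r+8$. Therefore
$$\ell\hat\sigma_{1a}\ge\ell\sigma_-+\sigma_+-o_P(1)\ge\sigma_1+2r-o_P(1).$$
The bound follows from (2) and the stochastic inequalities
$$2\sigma\chi^2_d\le C(\sigma)\le2(\sigma+2r)\chi^2_d .$$

For sharpness, take $z_1,z_2$ from (3), and put $\kappa=\beta-3$. Give the other signals fixed laws with distinct non-zero excess kurtoses, and let $\beta$ be large. The eigenvectors in the tied block are asymptotically those of the corresponding $2\times2$ block of $N$. Thus
$$\hat\sigma_{1a}\to_d\sigma_1-\kappa\,\frac{4N_{12}^2}{(N_{11}-N_{22})^2+4N_{12}^2}. \tag{8}$$
This formula holds whenever exactly one pair of signals is tied.

For the laws (3), $a_1=a_2=0$ in (4). Hence
$$\psi_{11}-\psi_{22}=(e_1-e_2)\sum_{l\ge3}e_l,$$
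which has variance $O(\beta)$. On the other hand, $\mathbb E(\psi_{12}z_1z_2)=\kappa$, so $\operatorname{Var}N_{12}\ge\kappa^2$. As $\beta\to\infty$, the fraction in (8) therefore tends to one in probability.

Since $\sigma_1=2\kappa+O(1)$, the limit in (8), divided by $\sigma_1$, tends in probability to $1/2$. Moreover, $C(\sigma)/(2\sigma)\to_d\chi^2_d$ as $\sigma\to\infty$. Letting first $n$ and then $\beta$ tend to infinity, the rejection probability tends to $\mathbb P(\chi^2_d>\chi^2_{d,\alpha}/2)$. ∎

## References

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal*, **46**, 705–718.

Capitaine, M., Donati-Martin, C., Féral, D. and Février, M. (2011). Free convolution with a semicircular distribution and eigenvalues of spiked deformations of Wigner matrices. *Electronic Journal of Probability*, **16**, 1750–1792.

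Cardoso, J.-F. (1989). Source separation using higher order moments. *Proceedings of ICASSP*, 2109–2112.

Chen, Q. and Fang, Z. (2019). Improved inference on the rank of a matrix. *Quantitative Economics*, **10**, 1787–1824.

Concordet, D. (2026). Nonstandard likelihood-ratio limits under semidefinite rank constraints. arXiv:2607.13761.

Donald, S.G., Fortuna, N. and Pipiras, V. (2007). On rank estimation in symmetric matrices: the case of indefinite matrix estimators. *Econometric Theory*, **23**, 1217–1232.

Eaton, M.L. (1989). *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, Hayward.

Fan, Z., Sun, Y. and Wang, Z. (2021). Principal components in linear mixed models with general bulk. *Annals of Statistics*, **49**, 1489–1513.

Miettinen, J., Taskinen, S., Nordhausen, K. and Oja, H. (2015). Fourth moments and independent component analysis. *Statistical Science*, **30**, 372–390.

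Montanari, A., Reichman, D. and Zeitouni, O. (2017). On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. *IEEE Transactions on Information Theory*, **63**, 1572–1579.

Nordhausen, K., Oja, H. and Tyler, D.E. (2016). Asymptotic and bootstrap tests for subspace dimension. arXiv:1611.04908.

Nordhausen, K., Oja, H., Tyler, D.E. and Virta, J. (2017). Asymptotic and bootstrap tests for the dimension of the non-Gaussian subspace. *IEEE Signal Processing Letters*, **24**, 887–891.

Paindaveine, D., Remy, J. and Verdebout, T. (2020). Testing for principal component directions under weak identifiability. *Annals of Statistics*, **48**, 324–345.

Pastur, L.A. (1972). On the spectrum of random matrices. *Theoretical and Mathematical Physics*, **10**, 67–74.

Perry, A., Wein, A.S., Bandeira, A.S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Annals of Statistics*, **46**, 2416–2451.
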